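# A Short Proof of Global Convergence of SMO Algorithm for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Takahashi, Guo and Nishi showed that their sequential minimal optimization (SMO) algorithm for support vector regression terminates for every positive tolerance, however the violating pairs are selected. We give a short, self-contained proof of this theorem. In an infinite run, every sufficiently late update would put a variable at a multiple of the box constant $C$. Such an update creates no new subset sum of the variables modulo $C$. Only finitely many points could then be visited, which contradicts the strict decrease of the objective function. We also show by an example that the theorem fails if the subproblems are solved exactly.**

***Index Terms*— support vector regression, sequential minimal optimization, finite termination, subset sums**

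## I. Introduction

Support vector machines are trained by solving a quadratic programming (QP) problem whose size grows with the number of samples [1]. Platt's sequential minimal optimization (SMO) algorithm [2] copes with large problems by changing only two variables at a time. For pattern classification, its finite termination under an arbitrary choice of violating pairs is due to Keerthi and Gilbert [3], whose proof was completed by Takahashi and Nishi [4].

For support vector regression (SVR) with $l$ samples, the QP problem has $l$ pairs of variables. Smola and Schölkopf [5] and Shevade *et al.* [6] designed SMO algorithms that update two such pairs at once. Flake and Lawrence [7] merged each pair into one variable, at the price of a non-smooth objective function.

Takahashi, Guo and Nishi [8] proved finite termination in this last formulation, with a particular approximate solver for the subproblems. They show that the iterates converge, locate the limit, and classify the late updates into eight types. From a table of the relations among these types they then construct an infinite chain of distinct indices. We know of no other proof of their theorem.

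A different line of argument exists for smooth problems, and it is the closest to ours. López and Dorronsoro [9] gave a simple proof of the asymptotic convergence of SMO with the first- and second-order selection rules. They separate the unclipped steps, which give a guaranteed decrease, from the steps clipped by the constraints, and they show that the latter cannot follow one another indefinitely. Our description of their argument follows its adaptations in [10] and [11]. In the version of [11], one waits until the number of variables at a bound has stabilized and then examines the updates that remain possible. Lacoste-Julien and Jaggi [12] bound the number of swap steps of the pairwise Frank–Wolfe method by a related count. These results do not cover the non-smooth algorithm of [8] with arbitrary pair selection.

In this paper, we prove the theorem of [8] with no additional assumption. We borrow the descent inequality from [3] and [8] and the separation into clipped and unclipped steps from [9]. Playing strict descent against a finite set of reachable points is also an existing idea, used for instance in [12]. What we add is the observation that clipping creates no new subset sum modulo $C$. This one inclusion treats the upper bound, the lower bound and the non-smooth point together. The proof therefore needs no limit point, no count of the variables at a bound, and no classification of the clipped updates. Every fact it uses is proved below.

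Sections II and III state the problem and the algorithm. Section IV describes the subproblem solver, and Section V proves the theorem. Section VI answers a question from [8] about exact solution of the subproblems, and Section VII concludes.

## II. Support Vector Regression

Let $\{(\boldsymbol{x}_p,y_p)\}_{p=1}^l$ be training samples with $y_p\in\mathbb{R}$, and let $C$ and $\varepsilon$ be positive constants. As in [8], the kernel matrix $\boldsymbol{K}=[k_{pq}]$, where $k_{pq}=K(\boldsymbol{x}_p,\boldsymbol{x}_q)$, is symmetric and positive semi-definite, and may be singular. The dual problem of SVR takes the following form [7].

*Problem 1:* Minimize

$$W(\boldsymbol{\beta})=-\sum_{p=1}^l y_p\beta_p+\varepsilon\sum_{p=1}^l|\beta_p|+\frac12\sum_{p=1}^l\sum_{q=1}^l k_{pq}\beta_p\beta_q$$

over the set $\mathcal{F}=\{\boldsymbol{\beta}\in[-C,C]^l:\sum_{p}\beta_p=0\}$.

The minimum exists because $W$ is continuous and $\mathcal{F}$ is nonempty and compact.

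## III. SMO Algorithm for SVR

### A. Optimality Condition and Violating Pair

Put $g_p(\boldsymbol{\beta})=-y_p+\sum_q k_{pq}\beta_q$. The left-hand and right-hand partial derivatives of $W$ are

$$D_p^-W(\boldsymbol{\beta})=\begin{cases}g_p(\boldsymbol{\beta})+\varepsilon,&\beta_p>0\\ g_p(\boldsymbol{\beta})-\varepsilon,&\beta_p\le 0\end{cases}\qquad
D_p^+W(\boldsymbol{\beta})=\begin{cases}g_p(\boldsymbol{\beta})+\varepsilon,&\beta_p\ge 0\\ g_p(\boldsymbol{\beta})-\varepsilon,&\beta_p<0.\end{cases}$$

Fix a tolerance $\tau>0$. An ordered pair $(i,j)$ is *$\tau$-violating* at $\boldsymbol{\beta}\in\mathcal{F}$ if

$$\beta_i>-C,\qquad \beta_j<C,\qquad v_{ij}(\boldsymbol{\beta})\triangleq D_i^-W(\boldsymbol{\beta})-D_j^+W(\boldsymbol{\beta})>\tau. \tag{1}$$

This forces $i\ne j$, since $v_{ii}\le0$. A point of $\mathcal{F}$ with no $\tau$-violating pair is *$\tau$-optimal*.

### B. SMO Algorithm

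*Algorithm 1 ([8, Algorithm 1]):*

Step 1: Take any $\boldsymbol{\beta}\in\mathcal{F}$.

Step 2: Stop if $\boldsymbol{\beta}$ is $\tau$-optimal.

Step 3: Take any $\tau$-violating pair $(i,j)$. Update $\boldsymbol{\beta}$ by solving the subproblem obtained from Problem 1 by fixing all variables except $\beta_i$ and $\beta_j$. Return to Step 2.

## IV. How to Solve Subproblems

The solver of [8] handles one quadratic piece of $W$ at a time. We first describe what it does on a single piece.

Let $(i,j)$ be $\tau$-violating at $\boldsymbol{\beta}\in\mathcal{F}$. Write $v=v_{ij}(\boldsymbol{\beta})$ and $\eta=\eta_{ij}\triangleq k_{ii}+k_{jj}-2k_{ij}\ge0$. Let $r$ be the smallest positive number for which $\beta_i-r$ or $\beta_j+r$ is an integer multiple of $C$. A *move* replaces $\boldsymbol{\beta}$ by

$$\boldsymbol{\beta}'=\boldsymbol{\beta}-s(\boldsymbol{e}_i-\boldsymbol{e}_j),\qquad s=\min\{v/\eta,\ r\}>0, \tag{2}$$

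where $\boldsymbol{e}_p$ is the $p$-th unit vector and $v/0=\infty$. We call $s$ the *length* of the move, and say that the move is *clipped* if $s=r$. By definition, a move always uses a $\tau$-violating pair.

*Lemma 1:* Every move satisfies $\boldsymbol{\beta}'\in\mathcal{F}$ and $W(\boldsymbol{\beta})-W(\boldsymbol{\beta}')>\tau s/2$.

*Proof:* The sum of the variables is unchanged. Since $\beta_i>-C$, $\beta_j<C$ and $s\le r$, neither variable leaves $[-C,C]$ or passes from one strict sign to the other. Hence $\boldsymbol{\beta}'\in\mathcal{F}$, and along the move $W$ is quadratic with initial slope $-v$ and second derivative $\eta$. From $\eta s\le v$ and $v>\tau$ we get

$$W(\boldsymbol{\beta})-W(\boldsymbol{\beta}')=vs-\tfrac12\eta s^2\ge\tfrac12 vs>\tfrac12\tau s.\qquad\blacksquare$$

The solver simply repeats moves on the selected pair while that pair remains $\tau$-violating. To make the correspondence with [8] explicit, we restate it in the notation used there. Let $\tilde{\boldsymbol{\beta}}$ be the current iterate, and put

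$$\boldsymbol{\beta}(t)=\tilde{\boldsymbol{\beta}}+t(\boldsymbol{e}_i-\boldsymbol{e}_j),\qquad \beta_{ij}(t)=(\beta_i(t),\beta_j(t)),\qquad \psi(t)=W(\boldsymbol{\beta}(t)).$$

The left-hand derivative of $\psi$ is $\psi'_-(t)=v_{ij}(\boldsymbol{\beta}(t))$. A *square* is one of the four products of $(-C,0]$ or $(0,C]$ with $[-C,0)$ or $[0,C)$, in this order.

*Algorithm 2 ([8, Algorithm 3]):*

Step 1: Start with $m=0$ and $t_0=0$.

Step 2: Let $t_{\min}=t_m-\psi'_-(t_m)/\eta$, with $t_{\min}=-\infty$ if $\eta=0$.

Step 3: Let $R$ be the square containing $\beta_{ij}(t_m)$. If $\beta_{ij}(t_{\min})\in R$, return $\boldsymbol{\beta}(t_{\min})$. If not, let $\hat t=\inf\{t:\beta_{ij}(t)\in R\}$.

Step 4: If $\beta_{ij}(\hat t)$ is on the boundary of $[-C,C]^2$, or if $\psi'_-(\hat t)\le\tau$, return $\boldsymbol{\beta}(\hat t)$. If not, put $t_{m+1}=\hat t$, increase $m$ by one, and return to Step 2.

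Here $t_{\min}$ is the vertex of the current quadratic piece. The term $t_m$ is omitted from Step 2 as printed in [8], but it is present where the vertex is computed in the proof of [8, Lemma 5].

*Lemma 2:* Each pass through Steps 2–4 of Algorithm 2 performs one move.

*Proof:* Suppose that $(i,j)$ is $\tau$-violating at $\boldsymbol{\beta}(t_m)$, as it is for $m=0$, and evaluate $v$ and $r$ at that point. For $u\ge0$, we have $\beta_{ij}(t_m-u)\in R$ exactly when $u<r$. The pass therefore ends at $t=t_m-\min\{v/\eta,r\}$, in agreement with (2). Step 4 starts another pass only if (1) holds at the new point. ■

## V. Global Convergence of Algorithm 1

We now prove the main theorem of [8].

*Theorem 1:* Let the subproblems be solved by Algorithm 2. For every $\tau>0$, every initial point in $\mathcal{F}$ and every choice of $\tau$-violating pairs, Algorithm 1 stops at a $\tau$-optimal point after finitely many iterations.

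Consider the subset sums of the variables, shifted by multiples of $C$:

$$A(\boldsymbol{\beta})=\Big\{zC+\sum_{p\in J}\beta_p\ :\ z\in\mathbb{Z},\ J\subseteq\{1,\dots,l\}\Big\}.$$

This set contains every component of $\boldsymbol{\beta}$. It is a union of finitely many translates of $C\mathbb{Z}$, so its intersection with $[-C,C]$ is finite.

*Lemma 3:* A clipped move satisfies $A(\boldsymbol{\beta}')\subseteq A(\boldsymbol{\beta})$.

*Proof:* Take an element $zC+\sum_{p\in J}\beta'_p$ of $A(\boldsymbol{\beta}')$. One of $\beta'_i$ and $\beta'_j$ is a multiple of $C$, so its index can be added to or removed from $J$ at the cost of changing $z$. We may thus assume that $J$ contains both of $i$ and $j$ or neither. Then $\sum_{p\in J}\beta'_p=\sum_{p\in J}\beta_p$ by (2). ■

*Proof of Theorem 1:* Assume that the algorithm runs forever. By Lemma 2 it performs an infinite sequence of moves $\boldsymbol{\gamma}^{(n)}\to\boldsymbol{\gamma}^{(n+1)}$, $n=0,1,\dots$, whose lengths we denote by $s_n$. By Lemma 1, the points $\boldsymbol{\gamma}^{(n)}$ belong to $\mathcal{F}$ and are all distinct, and

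$$\frac{\tau}{2}\sum_{n=0}^\infty s_n\le W(\boldsymbol{\gamma}^{(0)})-\min_{\mathcal{F}}W<\infty .$$

Hence there is an $N$ such that $s_n\max_{i,j}\eta_{ij}\le\tau$ for all $n\ge N$. An unclipped move has $\eta s=v>\tau$, so every move with $n\ge N$ is clipped.

By Lemma 3, all components of all $\boldsymbol{\gamma}^{(n)}$ with $n\ge N$ lie in the finite set $A(\boldsymbol{\gamma}^{(N)})\cap[-C,C]$. There are only finitely many such vectors, which contradicts the distinctness of the $\boldsymbol{\gamma}^{(n)}$. The algorithm therefore stops, and by its Step 2 the final point is $\tau$-optimal. ■

## VI. Exact Solution of Subproblems

The conclusion of [8] asks whether Algorithm 1 still converges to a $\tau$-optimal solution when the subproblems are solved exactly. The following example shows that it need not. This section is independent of the proof above.

*Proposition 1:* Let $l=3$, let $\boldsymbol{K}$ be the identity matrix, and let $y_1=y_2=y_3=0$ and $0<\tau\le2\varepsilon$. If Algorithm 1 starts from $(C/2,C/2,-C)$ and solves its subproblems exactly, then it never stops, whichever $\tau$-violating pairs it selects.

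*Proof:* Here $W(\boldsymbol{\beta})=\sum_p(\varepsilon|\beta_p|+\beta_p^2/2)$. Suppose that $\boldsymbol{\beta}\in\mathcal{F}$ is a permutation of $(a,a,-2a)$ with $a\neq0$, as the initial point is. Any pair with $\beta_i>0>\beta_j$ has $v_{ij}=3|a|+2\varepsilon>\tau$, so the algorithm does not stop at $\boldsymbol{\beta}$.

The two equal components give $v_{ij}=0$, so the selected components have the values $a$ and $-2a$. Since $\varepsilon|u|+u^2/2$ is strictly convex in $u$, exact minimization replaces both by their mean $-a/2$. The new point has the same form, with $-a/2$ in place of $a$. ■

In this example the iterates tend to the optimal solution $\boldsymbol{0}$, although none of them is $\tau$-optimal. The limit can also fail to be $\tau$-optimal. Add a fourth sample with $y_4>2\varepsilon+\tau$, keep $\boldsymbol{K}$ equal to the identity, start with $\beta_4=0$, and select pairs only among the first three indices. The run above is still admissible and tends to $\boldsymbol{0}$, where $v_{14}=y_4-2\varepsilon>\tau$.

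## VII. Conclusion

The termination theorem of Takahashi, Guo and Nishi follows from two elementary facts: a move lowers the objective function by more than $\tau/2$ times its length, and a clipped move creates no new subset sum modulo $C$. The tolerance test in their solver ensures that every pass is a move on a $\tau$-violating pair. Proposition 1 shows that this test cannot simply be replaced by exact minimization.

## References

[1] V. Vapnik, *Statistical Learning Theory*. New York: Wiley, 1998.

[2] J. C. Platt, "Fast training of support vector machines using sequential minimal optimization," in *Advances in Kernel Methods*, B. Schölkopf, C. Burges, and A. Smola, Eds. Cambridge, MA: MIT Press, 1998.

[3] S. S. Keerthi and E. G. Gilbert, "Convergence of a generalized SMO algorithm for SVM classifier design," *Machine Learning*, vol. 46, pp. 351–360, 2002.

[4] N. Takahashi and T. Nishi, "Rigorous proof of termination of SMO algorithm for support vector machines," *IEEE Trans. Neural Networks*, vol. 16, no. 3, pp. 774–776, 2005.

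[5] A. J. Smola and B. Schölkopf, "A tutorial on support vector regression," NeuroCOLT Technical Report NC-TR-98-030, 1998.

[6] S. K. Shevade, S. S. Keerthi, C. Bhattacharyya, and K. R. K. Murthy, "Improvements to the SMO algorithm for SVM regression," *IEEE Trans. Neural Networks*, vol. 11, no. 5, pp. 1188–1193, 2000.

[7] G. W. Flake and S. Lawrence, "Efficient SVM regression training with SMO," *Machine Learning*, vol. 46, pp. 271–290, 2002.

[8] N. Takahashi, J. Guo, and T. Nishi, "Global convergence of SMO algorithm for support vector regression," *IEEE Trans. Neural Networks*, vol. 19, no. 6, pp. 971–982, 2008.

[9] J. López and J. R. Dorronsoro, "Simple proof of convergence of the SMO algorithm for different SVM variants," *IEEE Trans. Neural Networks and Learning Systems*, vol. 23, no. 7, pp. 1142–1147, 2012.

[10] A. Torres-Barrán, C. M. Alaíz, and J. R. Dorronsoro, "Faster SVM training via conjugate SMO," arXiv:2003.08719, 2020.

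[11] Q. Klopfenstein and S. Vaiter, "Linear support vector regression with linear constraints," arXiv:1911.02306, 2019.

[12] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," in *Advances in Neural Information Processing Systems 28*, 2015, arXiv:1511.05932.
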